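# Bounding Suboptimality by Clamping and Integrating: A Short Proof for Unknown Lipschitz Systems with Scarce Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the suboptimality bound of Djeumou and Topcu for controlling an unknown system from a single trial. The bound compares the optimal costs under the true and the predicted dynamics through the widths of data-driven reachable boxes. Its original proof imports the interval Taylor method and the test for rough enclosures. We replace both with one elementary argument: clamp the trajectory to the enclosure, show that clamping changes nothing, and integrate. The argument needs no fixed-point theorem and no derivative of the vector field. We assume correct Lipschitz, initial-range and noise bounds, a Lipschitz cost, true and predicted states in the state domain, and nested rough enclosures. The original proof uses all of these conditions, some tacitly. After correcting one misprinted index, we obtain the bound for the same boxes and every horizon, in a slightly sharper form.

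## 1. Introduction

A controller that learns during a single trial has to plan with an inaccurate model, and its user needs to know how much the inaccuracy matters. Djeumou and Topcu (2022), henceforth DT, answer this question for Lipschitz dynamics that are polynomial in the control. They compute boxes that contain the future states and plan with predictions chosen from those boxes. Their main result, Theorem 3, bounds the error in the optimal cost by a weighted sum of the widths of the boxes.

Nearly all of the work lies in showing that the boxes contain the true state. DT do so through two lemmas and two theorems, the last of which imports two results on validated integration. One is a test certifying that a trajectory stays in a rough enclosure, classically proved with the Picard operator and Banach's fixed-point theorem. The other is the interval Taylor formula, which DT quote for smooth vector fields and apply to Lipschitz ones.

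We prove the bound *without importing either result*. Specifically, we compare the trajectory with its nearest point in the rough enclosure. One integral inequality shows that the two coincide. The velocity is then confined to a box whose endpoints are affine in time, and integrating those endpoints gives exactly the formula of DT. The rest of the proof is one invariant for the data and one comparison of costs.

We keep the algorithm of DT and make explicit the conditions that their proof uses (Assumptions 1–3). We also correct an index in their Jacobian bound. Section 6 shows that the bound can fail without this correction, without correct noise intervals, or without nested enclosures.

**Related Work.** The closest work is DT and its control-affine predecessors (Djeumou et al., 2021, 2023). All three rely on interval Taylor methods (Moore, 1966; Nedialkov et al., 1999). Edalat et al. (2020, 2023) obtain second-order enclosures for merely Lipschitz fields using domain theory, so the validity of such enclosures without smoothness is not new. Lipschitz envelopes of data come from set-membership identification (Milanese and Novara, 2004). Recently, Huang et al. (2026) used such envelopes for discrete-time reachability, and Mesbah and Verginis (2026) used the inclusion of Djeumou et al. for barrier functions.

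The ingredients of our proof are classical. Comparing a trajectory with its nearest point in a set is a standard device for flow invariance (Redheffer, 1972), and the integral inequality is the simplest case of Gronwall (1919). Using difference quotients in place of derivatives is the idea of interval slopes (Krawczyk and Neumaier, 1985). Our data invariant condenses the soundness argument of DT, and our cost comparison is theirs without the case distinction. *The main simplification is the proof of Lemma 2*, which takes the place of the imported theory.

## 2. Background

**Notation.** A box is a product of compact intervals, and we identify a point with a degenerate box. The vector of side lengths of a box $\mathcal A$ is $\mathrm{wd}(\mathcal A)$. For $w\in\mathbb R^n_+$, let $\|x\|_w=(\sum_l w_l^2x_l^2)^{1/2}$. To *clamp* a point to a box is to move each coordinate to the nearest point of its interval. The result is the nearest point of the box in the 2-norm, and it depends continuously on the original point.

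**Interval Analysis.** Operations on intervals, boxes and interval matrices are those of interval arithmetic. Each operation contains the corresponding real results and is *monotone*: enlarging the arguments enlarges the result. We fix monotone interval extensions $\boldsymbol\nu(\mathcal A)$ of $\|x\|_w$ and $\mathcal V[\alpha]$ of the monomial $u[\alpha]=u_1^{\alpha_1}\cdots u_m^{\alpha_m}$. These are intervals containing the ranges of the two functions over $\mathcal A$ and $\mathcal V$, for example the exact ranges.

## 3. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be boxes. We consider the system

$$
\dot x=h(x,u)=\sum_{p=0}^d g_p(x)\,u[\alpha^p], \tag{1}
$$

with known exponents $\alpha^p$ and unknown functions $g_p=[g_{p,k}]$. We set $\alpha^0=0$, so that $g_0$ is the drift $f$ of DT. As in DT, controls take values in $\mathcal U$ and the resulting trajectories evolve in $\mathcal X$.

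**Assumption 1 (Correct prior bounds).** *There are known constants $\bar g_{p,k}$ and $M$, a weight $w$, and a point $\tilde x^0\in\mathcal X$ such that, for all $p,k$ and all $x,y\in\mathcal X$,*

$$
|g_{p,k}(x)-g_{p,k}(y)|\le\bar g_{p,k}\|x-y\|_w,\qquad |g_{p,k}(\tilde x^0)|\le M.
$$

Thus, $h_k(\cdot,u)$ has the Lipschitz bound $\lambda_k(u)=\sum_p\bar g_{p,k}\,|u[\alpha^p]|$ with respect to $\|\cdot\|_w$.

**Assumption 2 (Correct noise intervals).** *Each sample $i=1,\dots,j-1$ provides a measured state $\tilde x^i\in\mathcal X$, a control $u^i\in\mathcal U$, and a box $\mathcal N^i$ containing $h(\tilde x^i,u^i)$.*

DT use this condition with $\mathcal N^i$ centered at the measured derivative and with radius $\bar\eta$, the bound on the derivative noise. That choice is correct if the states are exact, or if $\bar\eta$ already accounts for their errors. If the states have a separate componentwise error bound $\eta$, the radius $\bar\eta_k+\lambda_k(u^i)\|\eta\|_w$ suffices by the triangle inequality. A measurement outside $\mathcal X$ can be clamped to $\mathcal X$ without increasing its error.

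Fix the current state $x^j$, a time step $\Delta t>0$, a horizon $N\ge0$, and a cost function $c$. Given controls $u^j,\dots,u^{j+N}$, let $x^{q+1}$ be the state reached from $x^q$ by holding $u^q$ for time $\Delta t$. The optimal cost under the true dynamics is

$$
C_j^\star=\inf_{u^j,\dots,u^{j+N}\in\mathcal U}\ \sum_{q=j}^{j+N}c(x^q,u^q,x^{q+1}). \tag{2}
$$

**Problem 1.** *Bound the change in (2) when data-driven predictions replace the true states.*

## 4. Reachable Set Over-Approximation via Clamping

We first recall how DT enclose the vector field, and then pass from the vector field to the trajectory.

Their algorithm stores intervals $\mathcal C^i_{p,k}$ for the values $g_{p,k}(\tilde x^i)$, starting from $\mathcal C^0_{p,k}=[-M,M]$. The intervals stored so far define the envelopes

$$
\boldsymbol g_{p,k}(\mathcal A)=\bigcap_i\Big(\mathcal C^i_{p,k}+[-1,1]\,\bar g_{p,k}\,\boldsymbol\nu(\mathcal A-\tilde x^i)\Big). \tag{3}
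$$

An *update* at sample $i$ and component $k$ first sets $a_p=u^i[\alpha^p]$, $\mathcal G_p=\boldsymbol g_{p,k}(\tilde x^i)$, $\mathcal Q_p=\sum_{l>p}a_l\mathcal G_l$ and $\mathcal S_{-1}=\mathcal N^i_k$. Then, for $p=0,\dots,d$, it computes

$$
\mathcal C^i_{p,k}=a_p^{-1}\big((\mathcal S_{p-1}-\mathcal Q_p)\cap a_p\mathcal G_p\big),\qquad
\mathcal S_p=(\mathcal S_{p-1}-a_p\mathcal C^i_{p,k})\cap\mathcal Q_p, \tag{4}
$$

with $\mathcal C^i_{p,k}=\mathcal G_p$ if $a_p=0$. Algorithms 1 and 2 of DT perform a particular finite sequence of updates. We allow any finite sequence, after which we define

$$
\boldsymbol h(\mathcal A,\mathcal V)=\sum_{p=0}^d\boldsymbol g_p(\mathcal A)\,\mathcal V[\alpha^p],\qquad
\mathcal J_{k,l}(\mathcal A,\mathcal V)=\sum_{p=0}^d[-1,1]\,w_l\,\bar g_{p,k}\,\mathcal V[\alpha^p]. \tag{5}
$$

DT print $w_k$ in place of $w_l$; see Example 1. The matrix $\mathcal J$ depends on $\mathcal A$ only when side information is used.

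**Lemma 1 (Enclosure of values and increments).** *Under Assumptions 1 and 2, for all boxes $\mathcal A$ and $\mathcal V\subseteq\mathcal U$, all $x,y\in\mathcal A\cap\mathcal X$, and all $u\in\mathcal V$,*

$$
h(x,u)\in\boldsymbol h(\mathcal A,\mathcal V),\qquad
h(y,u)-h(x,u)\in\mathcal J(\mathcal A,\mathcal V)\,(y-x). \tag{6}
$$

All proofs are in the supplementary material below. Lemma 1 holds because (4) only rearranges an equation that the true values satisfy.

A *rough enclosure* for $(\mathcal A,\mathcal V)$ is a box $\mathcal P\supseteq\mathcal A$ such that

$$
\mathcal A+[0,\Delta t]\,\boldsymbol h(\mathcal P,\mathcal V)\subseteq\mathcal P. \tag{7}
$$

Given such a box, DT advance one time step by the formula

$$
\mathcal T(\mathcal A,\mathcal V,\mathcal P)=\mathcal A+\Delta t\,\boldsymbol h(\mathcal A,\mathcal V)+\frac{\Delta t^2}{2}\,\mathcal J(\mathcal P,\mathcal V)\,\boldsymbol h(\mathcal P,\mathcal V). \tag{8}
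$$

**Lemma 2 (Enclosure of one step).** *Suppose that (6) holds and that $\mathcal P$ is a rough enclosure for $(\mathcal A,\mathcal V)$. Let $u\in\mathcal V$, and let $h(\cdot,u)$ be Lipschitz on $\mathcal X$. Then every solution $x:[0,\Delta t]\to\mathcal X$ of $\dot x=h(x,u)$ with $x(0)\in\mathcal A$ satisfies $x(\Delta t)\in\mathcal T(\mathcal A,\mathcal V,\mathcal P)$.*

The box $\mathcal P$ may be degenerate and may extend beyond $\mathcal X$. The only restriction on the time step is (7).

## 5. Approximate Optimal Control

We now describe the predictions and state the bound. Let $\mathcal R^j=\mathcal R^j_{\mathcal U}$ be a box containing the current state $x^j$ and its estimate $\hat x^j$. The proof in DT treats the current state as known, which is the case $\mathcal R^j_{\mathcal U}=\{x^j\}$. The boxes for all controls are

$$
\mathcal R^{q+1}_{\mathcal U}=\mathcal T(\mathcal R^q_{\mathcal U},\mathcal U,\mathcal P^q_{\mathcal U}),\qquad q=j,\dots,j+N.
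$$

For each control sequence, the predictor selects

$$
\hat x^{q+1}\in\mathcal R^{q+1}=\mathcal T(\mathcal A^q,u^q,\mathcal P^q),
$$

where $\mathcal A^q$ is either the last prediction $\hat x^q$ or the last box $\mathcal R^q$. The selection rule is arbitrary, so it includes the rules $h^\theta$ of DT. Let $\hat C_j$ be the value of (2) with $\hat x^q$ in place of $x^q$.

**Assumption 3 (Compatible predictions).** *Each $\mathcal P^q_{\mathcal U}$ is a rough enclosure for $(\mathcal R^q_{\mathcal U},\mathcal U)$. The predictor uses enclosures $\mathcal P^q\subseteq\mathcal P^q_{\mathcal U}$, and its predictions lie in $\mathcal X$.*

The choice $\mathcal P^q=\mathcal P^q_{\mathcal U}$ is always allowed. DT rely on this compatibility when they place the predictions in $\mathcal R^q_{\mathcal U}$ and apply the Lipschitz bound of the cost to them.

**Theorem 1 (Suboptimality bound).** *Suppose that Assumptions 1–3 hold and that $c$ is $L_c$-Lipschitz on $\mathcal X\times\mathcal U\times\mathcal X$ in the 2-norm. Let $W_q=\|\mathrm{wd}(\mathcal R^q_{\mathcal U})\|_2$. Then*

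$$
|C_j^\star-\hat C_j|\le L_c\sum_{q=j}^{j+N}\sqrt{W_q^2+W_{q+1}^2}. \tag{9}
$$

*In particular, if $\mathcal R^j_{\mathcal U}=\{x^j\}$, then*

$$
|C_j^\star-\hat C_j|\le L_c\Big(\|\mathrm{wd}(\mathcal R^{j+N+1}_{\mathcal U})\|_2+2\sum_{q=j+1}^{j+N}\|\mathrm{wd}(\mathcal R^q_{\mathcal U})\|_2\Big). \tag{10}
$$

*Both bounds remain true if (5) is replaced by any monotone pair $(\boldsymbol h,\mathcal J)$ that satisfies (6).*

Inequality (10) is Theorem 3 of DT. The last sentence of Theorem 1 covers their side information, as we verify in the supplementary material. Monotonicity and nesting serve only to ensure that $\hat x^q\in\mathcal R^q_{\mathcal U}$, and both can be dropped if the predictor enforces that inclusion directly.

**Remark 1 (More information).** For a fixed initial box, more information cannot worsen the bound if the rough enclosures are kept. Indeed, shrinking $\boldsymbol h$ and $\mathcal J$ preserves (7) and shrinks every $\mathcal R^q_{\mathcal U}$, by induction. When $\boldsymbol\nu(0)=0$, further updates shrink $\boldsymbol h$, because each one adds a term to (3) or replaces a stored interval by a subset. Mesbah and Verginis (2026) prove such nesting in the control-affine case. The bound need not tend to zero, however. For $\dot x=u$ and $\mathcal U=[-1,1]$, Lemma 2 gives $W_{j+1}\ge2\Delta t$ whatever the data.

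## 6. Examples

Three examples show that the corrected index, the noise condition and the nesting cannot be removed from Theorem 1. In each, $d=0$, $N=0$, $\mathcal X=[-5,5]^n$, $M$ is large, and $\boldsymbol\nu$ is the exact range. The current state is known, and the cost is the first coordinate of the next state.

**Example 1 (The index of the weight).** Take $\dot x=(x_2,1)$, $w=(\varepsilon,1)$, $\bar g_0=(1,\varepsilon)$, $x^j=0$ and $\Delta t=1$. Use one exact sample at the earlier state $(\varepsilon^2/2,-\varepsilon)$. For small $\varepsilon$, the box $[-3,3]\times[0,2]$ is a rough enclosure. With $w_k$ in place of $w_l$, every entry of $\mathcal J$ is $[-\varepsilon,\varepsilon]$, so the box (8) lies within $O(\varepsilon)$ of $(0,1)$. The true next state is $(1/2,1)$. As $\varepsilon\to0$, the cost gap tends to $1/2$ while the bound tends to zero.

**Example 2 (State noise).** Take $\dot x=x$, $w=\bar g_0=1$ and $x^j=1$. Suppose that the earlier state $1/2$ was recorded as $\tilde x^1=1$, with its exact derivative $\mathcal N^1=\{1/2\}$. This violates Assumption 2. For $\Delta t\le2/3$, the box $[0,2]$ satisfies (7), and (8) equals $1+\Delta t/2+[-3/4,3/4]\Delta t^2$. The true next state is $e^{\Delta t}$. The gap is therefore of order $\Delta t$, while the bound is of order $\Delta t^2$.

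**Example 3 (Nesting).** Take $\dot x=0$, $w=\bar g_0=\Delta t=1$, $x^j=0$, and one exact sample at $0$. Both $\{0\}$ and $[-1,1]$ are rough enclosures. The choice $\mathcal P^j_{\mathcal U}=\{0\}$ makes the bound zero. The choice $\mathcal P^j=[-1,1]$ allows the prediction $1/2$, and hence a gap of $1/2$.

## 7. Conclusion

Under Assumptions 1–3 and for a Lipschitz cost, the suboptimality bound of DT follows from interval arithmetic and elementary calculus. One clamping argument replaces both imported results on validated integration, and it applies directly to nonsmooth Lipschitz dynamics.

---

# Supplementary Material

## Proof of Lemma 1

We maintain the invariant that each stored interval $\mathcal C^i_{p,k}$ contains $g_{p,k}(\tilde x^i)$. It holds initially by Assumption 1. Whenever it holds, the Lipschitz bound places $g_{p,k}(x)$ in every term of (3), so

$$
g_{p,k}(x)\in\boldsymbol g_{p,k}(\mathcal A)\quad\text{for all }x\in\mathcal A\cap\mathcal X. \tag{11}
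$$

In an update, put $\gamma_p=g_{p,k}(\tilde x^i)\in\mathcal G_p$ and $s_p=\sum_{l>p}a_l\gamma_l\in\mathcal Q_p$. Assumption 2 says that $s_{-1}\in\mathcal S_{-1}$. If $s_{p-1}\in\mathcal S_{p-1}$, the identity $s_{p-1}=a_p\gamma_p+s_p$ and (4) give $\gamma_p\in\mathcal C^i_{p,k}$, and then $s_p\in\mathcal S_p$. So the invariant persists, and (11) yields the first inclusion in (6).

The second inclusion holds because $\mathcal J_{k,l}(\mathcal A,\mathcal V)\supseteq[-1,1]\lambda_k(u)w_l$ and

$$
|h_k(y,u)-h_k(x,u)|\le\lambda_k(u)\|y-x\|_w\le\sum_l\lambda_k(u)\,w_l\,|y_l-x_l|.\qquad\blacksquare
$$

## Proof of Lemma 2

Write $\mathcal H=\boldsymbol h(\mathcal P,\mathcal V)$, and let $L$ be a Lipschitz constant of $h(\cdot,u)$ on $\mathcal X$ in the 2-norm. Let $y(t)$ be $x(t)$ clamped to $\mathcal P$. Since $x(0)\in\mathcal P$, each coordinate of $y(t)$ lies between those of $x(0)$ and $x(t)$. Hence $y(t)\in\mathcal P\cap\mathcal X$, and (6) and (7) give

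$$
z(t):=x(0)+\int_0^t h(y(s),u)\,ds\ \in\ x(0)+t\mathcal H\ \subseteq\ \mathcal P.
$$

As $y(t)$ is the point of $\mathcal P$ nearest to $x(t)$,

$$
\|x(t)-y(t)\|_2\le\|x(t)-z(t)\|_2\le L\int_0^t\|x(s)-y(s)\|_2\,ds.
$$

Call the last integral $E(t)$. Then $E'\le LE$, so $e^{-Lt}E(t)$ is nonincreasing. It is also nonnegative and starts at zero. Thus $E=0$ and $x=z$.

We now know that $x(t)\in\mathcal P$ and $x(t)-x(0)\in t\mathcal H$. By (6),

$$
\dot x(t)=h(x(0),u)+\big(h(x(t),u)-h(x(0),u)\big)\ \in\ \boldsymbol h(\mathcal A,\mathcal V)+t\,\mathcal J(\mathcal P,\mathcal V)\,\mathcal H.
$$

Integrating the lower and upper endpoints over $[0,\Delta t]$ and adding $x(0)\in\mathcal A$ places $x(\Delta t)$ in the box (8). $\blacksquare$

## Proof of Theorem 1

The pair (5) is monotone and, by Lemma 1, satisfies (6). We use nothing else about it.

Fix a control sequence. By induction on $q$,

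$$
x^q\in\mathcal R^q_{\mathcal U}\qquad\text{and}\qquad\hat x^q\in\mathcal R^q\subseteq\mathcal R^q_{\mathcal U}.
$$

The inductive step for $x^q$ is Lemma 2. The step for $\hat x^q$ is the monotonicity of $\mathcal T$, since $\mathcal A^q\subseteq\mathcal R^q_{\mathcal U}$, $u^q\in\mathcal U$ and $\mathcal P^q\subseteq\mathcal P^q_{\mathcal U}$.

Therefore $\|x^q-\hat x^q\|_2\le W_q$, and the true and predicted costs at stage $q$ differ by at most $L_c(W_q^2+W_{q+1}^2)^{1/2}$. The two total costs are thus bounded functions of the control sequence that differ everywhere by at most the right side of (9). So do their infima. Finally, (10) follows from $(W_q^2+W_{q+1}^2)^{1/2}\le W_q+W_{q+1}$ and $W_j=0$. $\blacksquare$

## Incorporating Side Information

We check that the five kinds of side information in DT preserve (6). The information must be correct, known factors must be Lipschitz, and any derivative that the information refers to must exist. The resulting pair $(\boldsymbol h,\mathcal J)$ is monotone whenever the interval extensions and contractors used to build it are monotone.

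**Values.** With partial knowledge of the dynamics, each component has the form $h_k(x,u)=\sum_r\phi_r(x,u)\gamma_r(x)$, where $\phi_r$ is known and $\gamma_r$ satisfies Assumption 1. The invariant of Lemma 1 applies with $a_r=\phi_r(\tilde x^i,u^i)$, because its proof never uses the form of the coefficients. Bounds on the vector field and contractors for algebraic constraints discard only values that violate a true constraint. Hence the first inclusion in (6) persists.

**Increments.** It suffices that $\mathcal J_{k,l}(\mathcal A,\mathcal V)$ contain every difference quotient of $h_k(\cdot,u)$ in the $l$th coordinate on $\mathcal A\cap\mathcal X$, for all $u\in\mathcal V$. Indeed, we can move from $x$ to $y$ within that box one coordinate at a time and add the increments.

The Lipschitz bounds enclose these quotients as in (5). Decoupling among states makes some quotients zero, and monotonicity of the vector field fixes their sign. A bound on a partial derivative also bounds the quotients, by the mean value theorem, whether it is given directly or obtained by contraction. Such enclosures can be intersected and added. For a product with a known factor, the identity

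$$
\phi(y)\gamma(y)-\phi(x)\gamma(x)=\big(\phi(y)-\phi(x)\big)\gamma(y)+\phi(x)\big(\gamma(y)-\gamma(x)\big)
$$

shows that the interval product rule encloses the quotients. Hence the second inclusion in (6) persists as well.
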